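# Jump or Crawl: The Price of the Signed Advantage in PPO-MPPI

Claude

*Autonomous unpublished manuscript*

## Abstract

PPO-MPPI reuses a batch of rollouts by maximizing a clipped surrogate built from a signed exponential advantage. Its population updates are known to decrease the free energy, and we determine by how much. For every convex cost, in every dimension, an update taken far from stationarity either *crawls*, gaining a bounded multiple of the temperature however large the gradient is, or *jumps* a distance at least of the order of the MPPI step. An explicit threshold decides which. On quadratic costs at low temperature, a sufficiently poor initial guess is corrected almost exactly by one update. A better guess at distance $D$ needs $\Theta(D^2)$ updates to halve its error, which MPPI does in one. With a finite batch and degenerate weights, the maximizing step is, to leading order, independent of the cost. Both effects come from the baseline subtracted in the advantage. Without it, clipping enforces an exact KL trust region in every exponential family, and the quadratic count becomes linear.

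## 1 Introduction

Model predictive path integral (MPPI) control (Williams et al., 2017) improves a control sequence by simulating random perturbations and averaging them with Gibbs weights. Because simulation is expensive, Wang et al. (2026) propose to extract more from each batch by maximizing a clipped surrogate, as in proximal policy optimization (PPO) (Schulman et al., 2017). They prove that the resulting method, PPO-MPPI, decreases the free energy monotonically at the population level. For bounded costs they also prove an $O(1/K)$ stationarity rate, with a descent constant that is exponentially small in the inverse temperature.

Their advantage is the normalized Gibbs weight minus one. Without clipping, subtracting one only shifts the population objective. With clipping, it changes the maximizer, and the change can be large: when the weights are concentrated, almost every trajectory has advantage close to $-1$. This raises a question that the existing guarantees leave open: *How much progress does one clipped update make, and does the sign of the advantage help?*

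We answer this question by splitting the clipped surrogate into three terms that can be estimated separately. The contributions are as follows.

- **A dichotomy for convex costs.** Far from stationarity, every population update is a crawl or a jump, and the threshold between them has exponentially small width. We bound the gain of a crawl on both sides by constants that depend only on the clipping parameter.

- **Tight iteration counts.** On quadratic costs, one update suffices above the threshold. Below it, halving an error $D$ takes $\Theta(D^2)$ updates. A warm start can therefore be slower than a cold start by a factor proportional to the horizon.

- **The role of the baseline.** With degenerate sample weights, the signed step points away from the sample mean, whatever the cost. Removing the baseline gives an exact trust region and a halving time linear in $D$. On monotone ridge costs, it also recovers the descent direction from a batch of size linear in the dimension.

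### 1.1 Related Work

Population MPPI contracts linearly on quadratic costs (Yi et al., 2024) and is a preconditioned gradient method on the free energy (Fazlyab et al., 2026). At low temperature it approaches the global minimizer of a nonconvex cost geometrically (Fornasier et al., 2026; Fiedler and Borghi, 2026). We show that PPO-MPPI loses this low-temperature speed, even on quadratics.

For PPO, stationarity guarantees are given by Doering et al. (2026), and Huang et al. (2024) interpret clipping as a hinge loss, a view that underlies our decomposition. Wang et al. (2019) show that clipping does not bound the KL divergence in general. Theorem 7 identifies a setting where it does.

Baselines are known to affect policy optimization beyond variance reduction (Chung et al., 2021). Hämäläinen et al. (2020) observe that negative advantages destabilize repeated Gaussian updates. The surrogate without a baseline is a truncated importance sampling objective (Ionides, 2008; Bottou et al., 2013). To our knowledge, the dichotomy, the iteration counts, the finite-batch limit, and the trust-region theorem are new.

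## 2 Background and Problem Formulation

Let $J:\mathbb R^d\to\mathbb R$ be a trajectory cost, measurable and bounded below. The dimension $d$ of the control sequence is proportional to the horizon. For a proposal $\pi_\theta=\mathcal N(\theta,\Sigma)$ with fixed $\Sigma\succ0$ and a temperature $\tau>0$, the free energy is
$$V(\theta)=-\tau\log\mathbb E_{\pi_\theta}\big[e^{-J(u)/\tau}\big].$$

At iteration $k$ we use the coordinates $z=\Sigma^{-1/2}(u-\theta_k)$ and $h=\Sigma^{-1/2}(\theta-\theta_k)$. The current proposal becomes the standard Gaussian density $\gamma$. The likelihood ratio, the signed advantage, and the Gibbs density are
$$r_h(z)=e^{h^\top z-\|h\|^2/2},\qquad A=e^{(V(\theta_k)-J)/\tau}-1,\qquad \rho=(1+A)\gamma .$$
We measure the progress of a step by its *gain*
$$\Delta(h)=\frac{V(\theta_k)-V(\theta_k+\Sigma^{1/2}h)}{\tau}=\log\mathbb E_\rho[r_h].$$

### 2.1 The MPPI and PPO-MPPI Steps

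The population MPPI step is $m=\mathbb E_\rho[z]=-\Sigma^{1/2}\nabla V(\theta_k)/\tau$. Its length $g=\|m\|$ is the normalized gradient norm, and Jensen's inequality gives $\Delta(m)\ge g^2/2$.

For $\epsilon\in(0,1)$, the clipped surrogate of Wang et al. (2026) is
$$L^{\rm clip}(h)=\int(\rho-\gamma)_+\min\{r_h,1+\epsilon\}-\int(\gamma-\rho)_+\max\{r_h,1-\epsilon\}.\tag{1}$$
As in their convergence theorem, a *PPO-MPPI step* $h^+$ is any global maximizer of (1) over a set $\mathcal H$ containing a ball $\{\|h\|\le a\}$. Unless stated otherwise, $\mathcal H=\mathbb R^d$. A maximizer then exists, because (1) is continuous, vanishes at $0$, and is negative near infinity unless $\rho=\gamma$. We write
$$\ell_+=\log(1+\epsilon)\;<\;\ell_-=-\log(1-\epsilon).$$

## 3 The Progress of a Clipped Update

This section analyzes the population step, then the sampled step, and finally the step without a baseline. All proofs are in the appendix.

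### 3.1 Decomposition of the Surrogate

Define
$$Q(h)=\mathbb E_{\mathcal N(h,I)}\big[\min\{1,e^{(V(\theta_k)-J)/\tau}\}\big],\qquad U(h)=\mathbb E_\rho[(1+\epsilon-r_h)_+],\qquad W(\|h\|)=\mathbb E_\gamma[(1-\epsilon-r_h)_+].$$
Let $\omega=Q(0)=\int\min\{\gamma,\rho\}$ be the overlap between the proposal and the Gibbs density.

**Proposition 1 (Decomposition).** *For every $h$,*
$$-(1+\epsilon)\omega\le L^{\rm clip}(h)-\big[\epsilon+Q(h)-U(h)-W(\|h\|)\big]\le(1-\epsilon)\omega .$$
*Consequently, for every $h\in\mathcal H$,*
$$Q(h^+)-U(h^+)-W(\|h^+\|)\ge Q(h)-U(h)-W(\|h\|)-2\omega.\tag{2}$$

The term $U$ asks that the ratio reach $1+\epsilon$ on the Gibbs distribution. The term $W$ comes from the baseline. It is a charge for moving that does not depend on the cost and increases from $0$ to $1-\epsilon$. The term $Q$ is a smoothed probability that a rollout from the *new* proposal beats the current free energy.

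A long step pays nearly the full charge, so it is worthwhile only if $Q$ can cover it. The zero-temperature limit shows what happens otherwise, and it requires no convexity.

**Proposition 2 (Zero-temperature step).** *Let $J$ be continuous, with a minimizer $u^\star$ such that $\inf_{\|u-u^\star\|\ge s}J(u)>J(u^\star)$ for all $s>0$. Let $y=\Sigma^{-1/2}(u^\star-\theta_k)$ and $D=\|y\|$, and suppose $D^2\ge1+2\ell_+$. As $\tau\to0$,*
$$h^+\to\Big(D-\sqrt{D^2-2\ell_+}\Big)\frac yD .$$

In this limit, each update reduces the squared distance to $u^\star$ by exactly $2\log(1+\epsilon)$. Under the same hypotheses, the MPPI step tends to $y$ and reaches the minimizer at once (Fiedler and Borghi, 2026).

### 3.2 Jump or Crawl

We now allow any temperature. The only large parameter is the gradient norm $g$.

**Theorem 3 (Dichotomy).** *There is $g_0=g_0(\epsilon,a)$ with the following property. Let $J$ be convex, let $\mathcal H$ contain the ball of radius $a$, and suppose $g\ge g_0$. Put $\delta=e^{-g^2/200}$. Then every PPO-MPPI step is of one of two kinds:*

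- *a crawl, with $\ \ell_+-o(1)\le\Delta(h^+)\le g\|h^+\|\le2\ell_-+o(1)$;*
- *a jump, with $\ \|h^+\|\ge g/4-o(1)$ and $Q(h^+)\ge1-\epsilon-\delta$.*

*Here $o(1)$ denotes a function of $(g,\epsilon)$ that vanishes as $g\to\infty$. Moreover, let*
$$\Gamma=\sup_{h\in\mathcal H}\,\{Q(h)-U(h)\}.$$
*The step is a crawl if $\Gamma\le1-\epsilon-\delta$ and a jump if $\Gamma\ge1-\epsilon+\delta$.*

A crawl has length $\Theta(1/g)$, so a larger gradient produces a shorter step. It gains $\Theta(1)$ where MPPI gains at least $g^2/2$. For small $\epsilon$, the two bounds on its gain are approximately $\epsilon$ and $2\epsilon$.

Steps of moderate length, which clipping is meant to produce, never occur at large $g$. In particular, if $\mathcal H$ is a fixed bounded set, every step with a large gradient is a crawl.

### 3.3 Iteration Counts on Quadratic Costs

**Assumption 1.** The cost is $J(u)=\frac12(u-u^\star)^\top\mathsf H(u-u^\star)$, and $\Lambda:=\Sigma^{1/2}\mathsf H\Sigma^{1/2}/\tau\succeq12I$.

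Up to an additive constant, this covers linear-quadratic problems with a positive definite input penalty, at temperatures below a level that does not depend on the horizon. Write $D_k=\|\Sigma^{-1/2}(\theta_k-u^\star)\|$ and $D=D_0$. The *halving time* $K$ is the first $k$ with $D_k\le D/2$. MPPI satisfies $D_{k+1}\le D_k/13$, so its halving time is one.

**Theorem 4 (Sharp threshold).** *Suppose Assumption 1 holds, and let*
$$p=\mathbb E_{u\sim\pi_{u^\star}}\big[\min\{1,e^{(V(\theta_0)-J(u))/\tau}\}\big].$$
*There is $D_\star$, depending only on $\epsilon$, such that PPO-MPPI satisfies the following for $D\ge D_\star$.*

1. *If $p\ge1-\epsilon+e^{-D^2/1000}$, then $D_1\le e^{-D^2/150}$.*
2. *If $p\le1-\epsilon-e^{-D^2/1000}$, and in particular if $D\le\sqrt d$, then*
$$\frac{D^2}{6\ell_-}\le K\le\frac{D^2}{2\ell_+}.$$

The number $p$ increases with $V(\theta_0)$, so the worse initial guesses are the ones that converge in one step. The condition $D\le\sqrt d$ describes an ordinary warm start, with a root-mean-square error of at most one sampling standard deviation per coordinate.

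By Chebyshev's inequality, $p$ crosses $1-\epsilon$ at
$$V(\theta_0)=\min_\theta\mathbb E_{\pi_\theta}[J]+O_\epsilon(\tau\|\Lambda\|_F).\tag{3}$$
PPO-MPPI therefore crawls once the free energy is below the best *expected* cost in the proposal family.

### 3.4 Finite Batches

Let $z_1,\dots,z_N$ be independent samples from $\gamma$, with mean $\bar z$ and normalized Gibbs weights $w_i$. The sampled surrogate $\widehat L^{\rm clip}$ is (1) with $\rho$ and $\gamma$ replaced by the weights $w_i$ and $1/N$.

Call a weight vector *degenerate* if some set of at most $d^{1/3}$ samples carries weight at least $1-1/N$. Every batch with a unique best sample has degenerate weights at sufficiently low temperature.

**Theorem 5 (Degenerate weights).** *Fix $\epsilon$, $a$, $M\ge2$ and $\delta>0$. Let $d\to\infty$ with $d^2\le N\le d^M$, and put $\eta_N=\ell_-/\sqrt{\log(N/d)}$. With probability tending to one, simultaneously for all degenerate weight vectors, every maximizer $h^+$ of $\widehat L^{\rm clip}$ over $\{\|h\|\le a\}$ satisfies*
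$$\Big\|h^++\eta_N\frac{\bar z}{\|\bar z\|}\Big\|\le\delta\,\eta_N .$$

The cost does not appear in the leading term. A negligible displacement saturates the few positive advantages, and the rest of the step fits the sampling noise in the negative ones.

### 3.5 The SPO Surrogate

Wang et al. (2026) also propose SPO-MPPI, which maximizes
$$L^{\rm SPO}(\theta)=\mathbb E_{\pi_{\theta_k}}\Big[r_\theta A-\frac{|A|}{2\epsilon}(r_\theta-1)^2\Big],\qquad r_\theta=\frac{\pi_\theta}{\pi_{\theta_k}}.$$
Its gain is always bounded.

**Proposition 6 (Gain of SPO-MPPI).** *For any cost, any $\epsilon>0$, and any proposal $\pi_\theta\ll\pi_{\theta_k}$, the condition $L^{\rm SPO}(\theta)\ge0$ implies $V(\theta_k)-V(\theta)\le\tau\log(1+4\epsilon)$.*

Under Assumption 1, its halving time is therefore $\Omega(D^2)$ from every initial guess.

### 3.6 Removing the Baseline

Replacing $A$ by $A+1$ in the PPO objective gives the *unsigned surrogate*
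$$L^{\rm uns}(h)=\mathbb E_\rho\big[\min\{r_h,1+\epsilon\}\big].$$
Monotone improvement is preserved, since $L^{\rm uns}\le e^{\Delta}$ with equality at $h=0$. Although the charge $W$ has disappeared, the step remains bounded.

**Theorem 7 (Exact trust region).** *Let $\{\pi_\theta\}$ be an exponential family with open natural parameter space, and let $\mu$ be a finite nonnegative measure. Suppose $\theta^+$ is a local maximizer of $\int\min\{r_\theta,1+\epsilon\}\,d\mu$ and $\mu(r_{\theta^+}<1+\epsilon)>0$. Then*
$$D_{\rm KL}(\pi_{\theta^+}\,\|\,\pi_{\theta_k})\le\log(1+\epsilon).$$

The theorem includes Gaussians with learned covariance. Its side condition always holds for the Gibbs distribution, because $\mathbb E_{\pi_{\theta_k}}[r_\theta]=1$. For a weighted sample with fixed covariance, it holds whenever $\|\bar z\|^2<2\ell_+$, because the average of $\log r_h(z_i)$ is at most $\|\bar z\|^2/2$.

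The next result shows that the unsigned step makes good use of this trust region.

**Theorem 8 (Progress without the baseline).**

1. *Suppose Assumption 1 holds, and let $\kappa$ be the condition number of $\Lambda$. If $D$ exceeds a constant depending only on $\epsilon$, then repeated maximization of $L^{\rm uns}$ has halving time*
$$\frac{D}{\sqrt{8\ell_+}}\le K\le\Big\lceil\frac{D\log(2\sqrt\kappa)}{\sqrt{\ell_+}}\Big\rceil .$$
2. *Let $J=j(n^\top z)$, where $\|n\|=1$ and $j$ is strictly decreasing. For every $\delta>0$ there are $B(\epsilon,\delta)$ and $\tau_0(\epsilon,\delta,j)$ such that the following holds for $N\ge Bd$, with probability at least $1-\delta$. For all $\tau\le\tau_0$, every maximizer of the sampled unsigned surrogate lies within $\delta$ of $\sqrt{2\ell_+}\,n$.*

The lower bound in part 1 applies to every method that respects the same trust region, so the count is optimal up to a factor $O(\log 2\kappa)$.

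For the costs in part 2, the two surrogates behave very differently on the same batch. With batch sizes as in Theorem 5 and $\tau$ small enough, the signed step is asymptotically orthogonal to the descent direction $n$, while the unsigned step aligns with it.

**Remark 9 (Scope).** Our PPO results concern maximizers of the surrogates. The experiments of Wang et al. (2026) use a fixed number of Adam steps, which need not reach a maximizer, so the results here do not contradict them. We do not bound the computational cost of maximizing the unsigned surrogate. Approximating population steps at large $g$ requires very large batches, for MPPI as well.

## 4 Example

We illustrate the theorems by direct calculation. Let $\Lambda=12I$ and $D=s\sqrt d$, where $s$ is the initial error per coordinate in sampling standard deviations. Then
$$V(\theta_0)/\tau=\big(\tfrac6{13}s^2+\tfrac12\log13\big)d,\qquad \min_\theta\mathbb E_{\pi_\theta}[J]/\tau=6d.$$
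By (3), the threshold tends to $s\approx3.197$ as $d\to\infty$, for every $\epsilon$. The halving times for large $d$ are as follows.

| Population method | $s=3.1$ | $s=3.3$ |
|---|---|---|
| MPPI | $1$ | $1$ |
| PPO-MPPI | $\Theta(d)$ | $1$ |
| SPO-MPPI | $\Omega(d)$ | $\Omega(d)$ |
| Unsigned clipping | $\Theta(\sqrt d)$ | $\Theta(\sqrt d)$ |

## 5 Conclusion

The baseline in the signed exponential advantage charges for movement independently of the cost. For convex costs with large gradients, this forces each PPO-MPPI step to crawl or to jump, and on quadratics it makes warm starts slower than cold ones. With degenerate weights, the baseline alone determines the sampled step to leading order. Removing it preserves monotone improvement and turns clipping into an exact trust region. The effect of stopping the inner optimization early, and the closed-loop behavior of the unsigned method, remain open.

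## 6 Appendix

### 6.1 Properties of $W$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Direct integration gives the Black–Scholes put formula
$$W(\eta)=(1-\epsilon)\Phi\Big(\frac\eta2-\frac{\ell_-}\eta\Big)-\Phi\Big(-\frac\eta2-\frac{\ell_-}\eta\Big)=\int_0^\eta\phi\Big(\frac{\ell_-}s+\frac s2\Big)ds .$$
Hence $W$ is strictly increasing, $W'<1$, and
$$W(\eta)\le\eta\,e^{-\ell_-^2/(2\eta^2)},\qquad \log W(\eta)\sim-\frac{\ell_-^2}{2\eta^2}\quad\text{as }\eta\to0.\tag{4}$$
For $\|h\|=\eta$ we also have
$$0\le1-\epsilon-W(\eta)=\mathbb E_\gamma[\min\{r_h,1-\epsilon\}]\le\mathbb E_\gamma[\sqrt{r_h}]=e^{-\eta^2/8}.\tag{5}$$

### 6.2 Proof of Proposition 1

Let $\mu=\min\{\gamma,\rho\}$. Then $(\rho-\gamma)_+=\rho-\mu$, $(\gamma-\rho)_+=\gamma-\mu$, and $Q(h)=\int\mu r_h$. Substituting in (1),
$$L^{\rm clip}(h)=(1+\epsilon-U)-(1+W)+Q+\int\mu\,\big[(1-\epsilon-r_h)_+-\min\{r_h,1+\epsilon\}\big].$$
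The bracket lies in $[-(1+\epsilon),1-\epsilon]$ and $\int\mu=\omega$, which proves the first claim. Inequality (2) follows from $L^{\rm clip}(h^+)\ge L^{\rm clip}(h)$. ∎

### 6.3 Proof of Proposition 2

By continuity, $V(\theta_k)\to J(u^\star)$ as $\tau\to0$. Thus $1+A\to0$ uniformly outside each neighborhood of $y$, and $\rho$ converges weakly to the point mass at $y$. Since the densities of $\mathcal N(h,I)$ are uniformly bounded, we also have $\sup_hQ(h)\to0$. Moreover, $U+W$ converges uniformly on bounded sets to
$$G(h)=(1+\epsilon-r_h(y))_++W(\|h\|).$$

Let $\eta_\star=D-\sqrt{D^2-2\ell_+}$ and $h_\star=\eta_\star y/D$, so that $r_{h_\star}(y)=1+\epsilon$. If $\|h\|>\eta_\star$, then $G(h)>W(\eta_\star)=G(h_\star)$. On the sphere of radius $\eta\le\eta_\star$, the unique minimizer of $G$ is $\eta y/D$. Along this ray, for $\eta<\eta_\star$, the derivative of $G$ is $-(D-\eta)r_h(y)+W'(\eta)$. This is negative because $D-\eta\ge1$ and $r_h(y)\ge1$. So $h_\star$ is the unique minimizer of $G$.

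By (2), $U(h^+)+W(\|h^+\|)\le W(\eta_\star)+o(1)$. Hence $h^+$ stays bounded, and each of its limit points minimizes $G$. ∎

### 6.4 Proof of Theorem 3

Put $\beta=e^{-g^2/8}$ and $\eta=\|h^+\|$. Implied constants depend only on $\epsilon$.

*Concentration.* Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\Delta$ is concave. Since $\Delta(0)=0$ and $\nabla\Delta(0)=m$, we have $\Delta(t)\le m^\top t$ for all $t\in\mathbb R^d$. Equivalently,
$$\mathbb E_\rho\big[e^{t^\top z}\big]\le e^{m^\top t+\|t\|^2/2}.\tag{6}$$
Using $\min\{\gamma,\rho\}\le\sqrt{\gamma\rho}$, Cauchy–Schwarz, and (6),
$$Q(h)\le e^{-\|h\|^2/2}\Big(\mathbb E_\gamma\big[e^{(h+m/2)^\top z}\big]\,\mathbb E_\rho\big[e^{(h-m/2)^\top z}\big]\Big)^{1/2}\le\beta\,e^{m^\top h/2}.\tag{7}$$
In particular, $\omega\le\beta$.

*A comparison step.* Let $h_0=2\ell_-m/g^2$, which lies in $\mathcal H$ for large $g$. By (4), $W(\|h_0\|)\le\beta$. If $m^\top z\ge g^2/2$, then $\log r_{h_0}(z)\ge\ell_--2\ell_-^2/g^2\ge\ell_+$ for large $g$. The Chernoff bound from (6) therefore gives $U(h_0)\le2\rho(m^\top z<g^2/2)\le2\beta$. By (2),
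$$U(h^+)+W(\eta)\le Q(h^+)+5\beta.\tag{8}$$

*The case $\eta\le g/8$.* By (7) and (8), $W(\eta)\le6e^{-g^2/16}$, so (4) gives $\eta=O(1/g)$. Applying (7) again gives $Q(h^+)=O(\beta)$. By (8), both $W(\eta)$ and $U(h^+)$ are then $O(\beta)$.

The bound on $W$, together with (4), yields $g\eta\le2\ell_-+o(1)$. The bound on $U$ yields $e^{\Delta(h^+)}\ge1+\epsilon-U(h^+)=1+\epsilon-O(\beta)$. Finally, $\Delta(h^+)\le m^\top h^+\le g\eta$. The step is a crawl.

*The case $\eta>g/8$.* By (5) and (8), $Q(h^+)\ge(1-\epsilon)/2$ for large $g$. Then (7) forces $g\eta\ge g^2/4-O(1)$. Using (5) and (8) again,
$$Q(h^+)-U(h^+)\ge1-\epsilon-e^{-\eta^2/8}-5\beta>1-\epsilon-\delta .$$
The step is a jump.

*The threshold.* The last display excludes the second case when $\Gamma\le1-\epsilon-\delta$. If $\Gamma\ge1-\epsilon+\delta$, then (2) and $W\le1-\epsilon$ give $Q(h^+)\ge\delta-2\beta$. This excludes the first case, where $Q(h^+)=O(\beta)$. ∎

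### 6.5 Proof of Theorem 4

At iteration $k$, let $y=\Sigma^{-1/2}(u^\star-\theta_k)$ and $v_k=V(\theta_k)/\tau$. Let $C=(I+\Lambda)^{-1}$ and $v_\star=\frac12\log\det(I+\Lambda)$. Completing the square gives $\rho=\mathcal N(m,C)$ with $m=(I-C)y$, and $v_k=v_\star+\frac12y^\top(I-C)y$. Since $C\preceq I/13$,
$$g\ge\tfrac{12}{13}D_k,\qquad\tfrac6{13}D_k^2\le v_k-v_\star\le\tfrac12D_k^2.\tag{9}$$

*Two estimates for $Q$.* For $t\in(0,1]$, the inequality $\min\{1,s\}\le s^t$ and a Gaussian integral give
$$Q(y+x)\le e^{tv_k}\det(I+t\Lambda)^{-1/2}\exp\big(-\tfrac12x^\top t\Lambda(I+t\Lambda)^{-1}x\big).\tag{10}$$

Next let $\xi\sim\gamma$, let $\mathcal E$ be an independent unit exponential variable, and put $Y=\frac12\xi^\top\Lambda\xi-\mathcal E$. Then
$$Q(y+x)=\mathbb P\big(\tfrac12(\xi+x)^\top\Lambda(\xi+x)-\mathcal E\le v_k\big).$$
Work in an eigenbasis of $\Lambda$. By the Poisson mixture representation of the noncentral chi-square law, $\frac12(\xi_i+x_i)^2$ is distributed as $\frac12\xi_i^2$ plus an independent sum of Poisson$(x_i^2/2)$ many unit exponentials.

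Hence $Q(y+x)=\mathbb P(Y+S\le v_k)$, where $S\ge0$ is independent of $Y$. With probability $1-e^{-\|x\|^2/2}$, the sum $S$ contains an exponential term of mean at least $12$. Therefore
$$Q(y)-Q(y+x)\ge\big(1-e^{-\|x\|^2/2}\big)\,\mathbb E\big[\mathbf 1_{\{Y\le v_k\}}e^{-(v_k-Y)/12}\big].\tag{11}$$
In particular, $\max_hQ(h)=Q(y)=\mathbb P(Y\le v_k)$, which equals $p$ when $k=0$. The variable $Y$ has mean $\frac12\operatorname{tr}\Lambda-1$ and variance $\frac12\|\Lambda\|_F^2+1$, which gives (3).

*Part 1.* Take $k=0$ and write $h^+=y+x$. We have $y^\top m\ge\frac{12}{13}D^2$. For large $D$, the event $r_y<1+\epsilon$ therefore implies $y^\top(z-m)<-0.4D^2$. By (6) and (7),
$$U(y)\le2e^{-0.08D^2},\qquad\omega\le e^{-0.1D^2}.$$
Thus $\Gamma\ge p-U(y)\ge1-\epsilon+e^{-g^2/200}$, and Theorem 3 gives $Q(h^+)\ge(1-\epsilon)/2$.

Take $t=1/36$ in (10). Since $(1+\lambda)^t\le1+t\lambda$ for each eigenvalue $\lambda$, we obtain
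$$Q(y+x)\le\exp\big(D^2/72-\|x\|^2/8\big).$$
It follows that $\|x\|^2\le D^2/9+O(1)$, and so $\|h^+\|^2\ge4D^2/9-O(1)$. Now (2) with $h=y$, together with (5), gives
$$Q(y)-Q(y+x)\le U(y)+e^{-\|h^+\|^2/8}+2\omega=O(e^{-D^2/18}).$$

We next bound the expectation in (11) from below. For all $s$, $\mathbb P(Y\le s)\le\mathbb E[e^{s-\xi^\top\Lambda\xi/2}]=e^{s-v_\star}$. With $s_0=\log\frac2{1-\epsilon}$, the event $v_\star-s_0<Y\le v_0$ therefore has probability at least $(1-\epsilon)/2$. By (9), the expectation is at least $c_\epsilon e^{-D^2/24}$ for some $c_\epsilon>0$.

Combining the two bounds gives $\|x\|^2=O(e^{-D^2/72})$. Hence $D_1=\|x\|\le e^{-D^2/150}$ for large $D$.

*Part 2.* Let $k<K$. Then $g\ge6D/13$, so $e^{-g^2/200}\le e^{-D^2/1000}$. If $v_k\le v_0$, then $\Gamma\le\mathbb P(Y\le v_k)\le p$, so step $k$ is a crawl by Theorem 3 and has positive gain. By induction, all steps $k<K$ are crawls. In particular $K$ is finite, since $v_k\ge v_\star$. By (9),
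$$K\,(2\ell_-+o(1))\ge v_0-v_K\ge\big(\tfrac6{13}-\tfrac18\big)D^2,$$
$$(K-1)(\ell_+-o(1))\le v_0-v_{K-1}\le\big(\tfrac12-\tfrac3{26}\big)D^2 .$$
Since $\frac6{13}-\frac18>\frac13$, both bounds on $K$ follow for large $D$.

Finally, suppose $D^2\le d$. Taking $t=1/2$ and $x=0$ in (10),
$$p\le e^{D^2/4}\prod_{i=1}^d\Big(\frac{1+\lambda_i}{(1+\lambda_i/2)^2}\Big)^{1/4}\le e^{D^2/4}\Big(\frac{13}{49}\Big)^{d/4}\le e^{-0.08D^2}.$$
So the hypothesis of part 2 holds for large $D$. ∎

### 6.6 Proof of Theorem 5

Let $\sigma=\sqrt{d/N}$ and $n=-\bar z/\|\bar z\|$. The constants $c_i$ depend only on $\epsilon$, $a$ and $M$. We have $\eta_N=\sigma^{o(1)}$, and (4) gives
$$W(c\,\eta_N)=\sigma^{1/c^2+o(1)}\qquad\text{for each fixed }c>0.\tag{12}$$

*A typical batch.* The vector $z_i-\bar z$ is independent of $\bar z$. Gaussian and chi-square tail bounds with a union bound therefore show that, with probability tending to one, $\|\bar z\|=(1+o(1))\sigma$ and, for all $i\ne j$,
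$$d/2\le\|z_i\|^2\le2d,\qquad|z_i^\top z_j|\le c_1\sqrt{d\log N},\qquad|n^\top z_i|\le c_1\sqrt{\log N}.$$
Since $N\ge d^2$, the last bound gives $\eta_N|n^\top z_i|\le c_2$.

*A comparison step.* Fix $\alpha\in(0,1)$. Given degenerate weights, let $I$ be a set of at most $d^{1/3}$ indices with weight at least $1-1/N$. Put $t=2(c_2+2)$ and
$$h_0=(1-\alpha)\eta_N\,n+\frac td\sum_{i\in I}z_i .$$
The second term has norm $O(d^{-1/6})=o(\eta_N)$. Uniformly in $I$ and $j$,
$$\log r_{h_0}(z_j)=(1-\alpha)\eta_N\,n^\top z_j+\frac{t\|z_j\|^2}d\mathbf 1_{\{j\in I\}}+o(1).$$
Thus $r_{h_0}(z_j)\ge1+\epsilon$ for $j\in I$, and $r_{h_0}(z_j)\le T$ for all $j$, where $T$ is a constant. Enlarge $T$ so that $\log T\ge\ell_-+a^2+2a$.

*Removing the weights.* Define
$$\varphi(s)=\min\{T,\max\{e^s,1-\epsilon\}\},\qquad F(h)=\frac1N\sum_i\varphi(\log r_h(z_i)).$$
Let $\hat\omega=\sum_i\min\{w_i,1/N\}$, so that $\hat\omega\le(|I|+1)/N=o(\sigma\eta_N)$. For every $h$,
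$$\widehat L^{\rm clip}(h)\le(1+\epsilon)(1-\hat\omega)-F(h)+T\hat\omega .$$
All indices with $w_i>1/N$ lie in $I$, so $\widehat L^{\rm clip}(h_0)\ge(1+\epsilon)(1-\hat\omega)-F(h_0)$. Hence
$$F(h^+)\le F(h_0)+o(\sigma\eta_N).\tag{13}$$

*Expansion of $F$.* Let $\chi(s)=\varphi(s)-1-s$. Let $X(h)$ be the sample average of $\chi(\log r_h)$ minus its expectation. Then
$$F(h)=1+W_T(\|h\|)+h^\top\bar z+X(h),\qquad W_T(\|h\|):=W(\|h\|)-\mathbb E_\gamma[(r_h-T)_+].\tag{14}$$
As in Section 6.1, $\mathbb E_\gamma[(r_h-T)_+]=\int_0^{\|h\|}\phi\big(\frac{\log T}s-\frac s2\big)ds$. For $s\le a$, the argument of $\phi$ is at least $\frac{\ell_-}s+\frac s2+2$. So $W/2\le W_T\le W$ on $[0,a]$.

We have $|\chi'(s)|\le c_3|s|$ almost everywhere. For $h,h'$ in the ball of radius $b\le a$, it follows that
$$|\chi(\log r_h)-\chi(\log r_{h'})|\le c_3\big(|\log r_h|+|\log r_{h'}|\big)\,|\log r_h-\log r_{h'}|.$$
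The right side is a product of two sub-Gaussian variables and has subexponential norm at most $c_4b\|h-h'\|$.

By Bernstein's inequality (Vershynin, 2018, Section 2.8), the largest absolute value among $P\ge2$ centered averages of $N$ independent terms, each of subexponential norm at most $R$, has expectation $O\big(R\sqrt{\log P/N}+R\log P/N\big)$. Chain from $X(0)=0$ along $2^{-j}b$-nets of the ball, of size at most $(3\cdot2^j)^d$. This gives
$$\mathbb E\sup_{\|h\|\le b}|X(h)|\le c_5b^2\sum_{j\ge1}2^{-j}\big(\sqrt j\,\sigma+j\sigma^2\big)\le c_6b^2\sigma .$$
By Markov's inequality, with probability tending to one,
$$\sup_{\|h\|\le a}|X(h)|\le\sigma/\eta_N,\qquad\sup_{\|h\|\le2\eta_N}|X(h)|\le\sigma\eta_N^{3/2}.\tag{15}$$
None of the events used so far depends on the weights.

*Conclusion.* By (12), (14) and (15), $F(h_0)=1-(1-\alpha+o(1))\sigma\eta_N$. Inequality (13) and the first bound in (15) then give
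$$W(\|h^+\|)/2\le a\|\bar z\|+\sigma/\eta_N=\sigma^{1-o(1)}.$$
By (12), $\|h^+\|\le(1+o(1))\eta_N$. The second bound in (15) now applies to $h^+$. Since $W_T\ge0$, (13) and (14) give $n^\top h^+\ge(1-\alpha-o(1))\eta_N$. Therefore
$$\|h^+-\eta_Nn\|^2\le(2\alpha+o(1))\eta_N^2 .$$
Choosing $\alpha<\delta^2/2$ completes the proof. ∎

### 6.7 Proof of Proposition 6

All expectations are under $\pi_{\theta_k}$. Let $L=\mathbb E[r_\theta A]=\mathbb E[(r_\theta-1)A]$, so that $V(\theta_k)-V(\theta)=\tau\log(1+L)$. The hypothesis says that $\mathbb E[|A|(r_\theta-1)^2]\le2\epsilon L$. Since $A\ge-1$ has mean zero, $\mathbb E|A|\le2$. By Cauchy–Schwarz,
$$L^2\le\mathbb E|A|\cdot\mathbb E\big[|A|(r_\theta-1)^2\big]\le4\epsilon L,$$
so $L\le4\epsilon$. ∎

### 6.8 Proof of Theorem 7

Join $\theta_k$ to $\theta^+$ by the segment in natural parameters, indexed by $t\in[0,1]$. Along it, $\log r_t(u)=t\,S(u)-\psi(t)$ for a scalar statistic $S$ and its log-moment generating function $\psi$. The divergence from $\pi_{\theta_k}$ is $\mathrm{KL}_t=t\psi'(t)-\psi(t)$. Hence
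$$t\,\frac{\partial}{\partial t}\log r_t(u)=\log r_t(u)-\mathrm{KL}_t .$$

Suppose $\mathrm{KL}_1>\ell_+$. By continuity, $\mathrm{KL}_t>\ell_+$ on some interval $[t_0,1]$ with $0<t_0<1$. On this interval, $\log r_t(u)$ has a strictly negative derivative whenever $\log r_t(u)\le\ell_+$.

Thus $\min\{r_t(u),1+\epsilon\}$ is nonincreasing on $[t_0,1]$ for every $u$. If $r_1(u)<1+\epsilon$, its value at each $t\in[t_0,1)$ strictly exceeds its value at $1$. Integrating against $\mu$ contradicts local maximality. ∎

### 6.9 Proof of Theorem 8

Both the population and the sampled unsigned surrogates are continuous, equal one at $0$, and vanish at infinity. So maximizers exist. Put $b=\sqrt{2\ell_+}$.

*Part 1.* By Theorem 7, every step has length at most $b$, which gives the lower bound.

For the upper bound, use the notation of Section 6.5 with $y\ne0$, and let $h$ be a maximizer, of length $\eta$. We have $h\ne0$, because $\nabla L^{\rm uns}(0)=m\ne0$. Stationarity reads
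$$\mathbb E_\rho\big[r_h\mathbf 1_{\{r_h<1+\epsilon\}}(z-h)\big]=0 .$$
So $h$ is the mean of $\mathcal N(m+Ch,C)$ conditioned on $h^\top z<\ell_++\eta^2/2$. Put
$$s=\sqrt{h^\top Ch},\qquad\zeta=\frac{\ell_++\eta^2/2-h^\top(m+Ch)}s,\qquad R=\frac{\phi(\zeta)}{\Phi(\zeta)},\qquad\nu=\frac Rs>0 .$$
The formula for a truncated Gaussian mean gives $h=m+Ch-\nu Ch$. Multiplying by $C^{-1}=I+\Lambda$ yields
$$\Lambda(y-h)=\nu h.\tag{16}$$
Taking the inner product with $h$ instead yields $\ell_+-\eta^2/2=s(\zeta+R)$. Therefore, for a standard normal variable $\xi$,
$$\nu\,(\ell_+-\eta^2/2)=R(\zeta+R)=1-\operatorname{Var}(\xi\mid\xi<\zeta)<1.\tag{17}$$

By (16), $h=(\Lambda+\nu I)^{-1}\Lambda y$. Hence $D_{k+1}\le D_k$ and $\frac{12}{12+\nu}D_k\le\eta\le D_k$. By (17), either $\eta^2\ge\ell_+$ or $\nu\le2/\ell_+$. For large $D$, both cases give $\eta/D_k\ge\sqrt{\ell_+}/D$.

Equation (16) also says that $h$ minimizes $\|\Lambda^{1/2}(y-h')\|$ over $\|h'\|\le\eta$. We compare with $h'=\eta y/D_k$, as is standard for ball oracles (Carmon et al., 2020), and obtain
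$$\|\Lambda^{1/2}(y-h)\|\le\big(1-\sqrt{\ell_+}/D\big)\,\|\Lambda^{1/2}y\| .$$
So $D_k\le\sqrt\kappa\,e^{-k\sqrt{\ell_+}/D}D$, which gives the upper bound.

*Part 2.* Maximizing the sampled surrogate is equivalent to minimizing
$$\widehat U(h)=\frac1N\sum_ie^{-j(n^\top z_i)/\tau}\,\big(1+\epsilon-r_h(z_i)\big)_+ .$$
We use the identity
$$\log r_h(z)=\ell_+-\tfrac12\|h-bn\|^2+h^\top(z-bn).\tag{18}$$
At $h=bn$, only samples with $n^\top z_i<b$ contribute, so $\widehat U(bn)\le2e^{-j(b)/\tau}$.

Let $c=\delta^2/(8b)$, and let $h_\perp$ be the component of $h$ orthogonal to $n$. The sets
$$G_h=\{z:\ b+c\le n^\top z\le b+2c,\ \ h_\perp^\top z\le0\}$$
have Gaussian measure at least $q=\frac12\big(\Phi(b+2c)-\Phi(b+c)\big)$ and form a class of VC dimension at most $d$. For such a class, the expected largest deviation between empirical and true measure is $O(\sqrt{d/N})$ (Vershynin, 2018, Section 8.3). Also $\mathbb E\|\bar z\|^2=d/N$.

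For $B$ large, Markov's inequality shows that two events hold together with probability at least $1-\delta$: every $G_h$ contains at least $qN/2$ samples, and $\|\bar z\|<b$. On the second event, Theorem 7 shows that every maximizer has $\|h\|\le b$.

Suppose $\|h\|\le b$ and $\|h-bn\|\ge\delta$. By (18), on $G_h$ we have $\log r_h\le\ell_+-\delta^2/2+2bc=\ell_+-\delta^2/4$. Hence
$$\widehat U(h)\ge\frac q2\big(1-e^{-\delta^2/4}\big)\,e^{-j(b+c)/\tau}.$$
Since $j(b+c)<j(b)$, this exceeds $2e^{-j(b)/\tau}$ for all $\tau\le\tau_0(\epsilon,\delta,j)$. So $h$ is not a maximizer. ∎
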